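# The Sharp Sample Complexity of Learning with Classification Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the leading term, constant included, of the number of examples needed for PAC learning with classification noise. The answer is an explicit function of the noise rate $\eta$, of $L=\ln(1/\delta)$, and of a local entropy $R$ of the target class. For every class of finite VC dimension and infinite star number, and fixed $\eta$ and $\delta$, the sample complexity as $\varepsilon\to0$ is
$$(1+o(1))\,\frac{R}{\varepsilon(1-2\eta)\ln\frac{1-\eta}{\eta}}.$$
Our formula stays exact while $L$ grows up to a critical multiple of $R$. As $\eta\to1/2$ it is exact for all $\delta$, and equals $\frac{(\sqrt R+\sqrt L)^2}{2\varepsilon(1-2\eta)^2}$ for $L\le R$ and $\frac{R+L}{\varepsilon(1-2\eta)^2}$ for $L\ge R$. At every fixed noise rate it also becomes exact for all $\delta$, as the dimension grows, for halfspaces and for the hardest classes of a given VC dimension.

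**Keywords:** Computational Learning Theory, Classification Noise, Sample Complexity, Error Exponents

## 1 Introduction

In this paper, we ask exactly how many examples a learner needs when its labels are noisy. We work in Valiant's PAC model [20] with the classification noise of Angluin and Laird [1]. An unknown target from a class $\mathcal F$ of VC dimension $d$ labels random instances, and each label is flipped with probability $\eta<1/2$. The learner must reach error $\varepsilon$ with probability $1-\delta$. We write $\theta=1-2\eta$ and $L=\ln(1/\delta)$.

Aslam and Decatur [2] proved that for $\eta\ge29/60$ every learner needs $\frac1{100\varepsilon\theta^2}\ln\frac1{5\delta}$ examples, even if it outputs a randomized hypothesis. With a bound of Simon [18], this gives $\Omega((d+L)/(\varepsilon\theta^2))$, which matches Laird's upper bound [12] when $\ln|\mathcal F|=O(d)$.

Later work showed that other classes are harder. Gentile and Helmbold [6] strengthened lower bounds for noisy learning by logarithmic and constant factors. Massart and Nédélec [13] showed that $O((d\ln(1/\varepsilon)+L)/(\varepsilon\theta^2))$ examples suffice and that rich classes need the logarithm; see also [7, 16]. The closest result to ours is that of Zhivotovskiy and Hanneke [22]. Their upper and lower bounds use a local entropy of the class, and agree up to constant factors under regularity conditions when $\theta$ is bounded away from $0$ and $1$. The recent optimal bounds for agnostic learning [14] and Tsybakov noise [8] concern other models and also leave constant factors open. To our knowledge, no earlier general bounds for classification noise agree in the leading constant.

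We define a local entropy $R=R_{\mathcal F}(\varepsilon)$ and an explicit function $\Phi(R,L)$ depending on $\eta$. Up to lower order terms as $\varepsilon\to0$, we show that $\Phi(R,L)/\varepsilon$ examples suffice for every class. We also show that this many are necessary:

- for every class and noise rate, when $L$ is at most a critical multiple of $R$;
- for every class and every $\delta$, to within $0.12\%$ on the range $\eta\ge29/60$ of [2], and exactly as $\eta\to1/2$;
- for every noise rate and every $\delta$, to within a factor that tends to $1$ as $R/\ln(1/\varepsilon)$ grows.

In particular, the constant $1/100$ of [2] becomes $1$ as $\eta\to1/2$, and the costs of complexity and confidence do not simply add.

The bounds are asymptotic in $\varepsilon$ for a fixed class, and uniform in $\delta$ and in $\eta$ up to $1/2$. The upper bound is information-theoretic: its learner knows $\eta$ and uses randomized hypotheses, as the model of [2] permits. For a fixed class and a fixed $\eta$, a gap can remain above the critical value of $L$. Theorem 1 quantifies it.

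We borrow several ideas. The shape of $\Phi$ parallels the sphere-packing and straight-line bounds of channel coding [17] and Wyner's exponent for the Poisson channel [21]. Its limit as $\eta\to1/2$ corresponds to the reliability function of orthogonal signals [5]. The lower bound uses the truncated second moment method for planted sets, as in [15]. The upper bound uses change of measure by conditioning [19], the link between prediction error and information gain [10], and one-inclusion prediction [11]. Treating uncertain instances separately is in the spirit of [3].

## 2 Definitions

Let $\mathcal F$ be a class of at least three $\{0,1\}$-valued functions on $\mathcal X$, with VC dimension $d<\infty$. The *trace* $\mathrm{tr}(x_1,\dots,x_k)$ is the set $\{(f(x_1),\dots,f(x_k)):f\in\mathcal F\}$. We assume that the functions are measurable and that the trace depends measurably on the points.

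Let $W_b$ be the law of the bit $b$ flipped with probability $\eta$. For a target $f\in\mathcal F$ and a distribution $D$, an example $(x,y)\sim P_{f,D}$ has $x\sim D$ and $y\sim W_{f(x)}$. A hypothesis is a function $h:\mathcal X\to[0,1]$ giving the probability of predicting $1$, and its error is $\mathrm{err}(h)=\mathbb E_{x\sim D}|h(x)-f(x)|$. The *sample complexity* $m^*$ is the least $m$ such that some learner, given $m$ examples, has $\Pr[\mathrm{err}(h)>\varepsilon]\le\delta$ for all $f$ and $D$. Learners may be randomized.

Let $\Gamma(n,r)$ be the largest number of vectors, in any trace on $n$ points, that lie within Hamming distance $r$ of one vector of that trace. The points may repeat. Put
$$u=\ln\frac1\varepsilon,\qquad N=u+L,\qquad n=\lceil1/\varepsilon\rceil,\qquad r=\lceil\ln u\rceil,\qquad R=\ln\Gamma(n,r).$$
By Sauer's lemma, $R\le d\ln(n+1)$. The class has *infinite star number* [9] if $\Gamma(k,1)=k+1$ for all $k$, in which case $R\ge u$.

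We fix $\mathcal F$ and $\eta_0>0$. **All asymptotic notation refers to $\varepsilon\to0$ and is uniform over $\eta\in[\eta_0,1/2)$ and $\delta\in(0,1/2]$.** The proofs also fix a small $\gamma>0$. Implied constants may depend on $\gamma$, except in terms that display it.

For finite measures on $\{0,1\}$, let $\mathrm{KL}(\nu\|\nu')=\sum_y(\nu\ln\frac\nu{\nu'}-\nu+\nu')$. Let $\mathrm{Poi}(\nu)$ be a pair of independent Poisson counts with means $\nu(0)$ and $\nu(1)$. Under $\mathrm{Poi}(\nu)$, the log-likelihood ratio against $\mathrm{Poi}(\nu')$ has mean $\mathrm{KL}(\nu\|\nu')$ and variance $\sum_y\nu\ln^2\frac\nu{\nu'}$. This variance is $O(\mathrm{KL}(\nu\|\nu'))$ whenever $\nu/\nu'=\Theta(1)$, as will always be the case below.

### 2.1 The Function Φ

Let $\ell=\ln\frac{1-\eta}\eta=\Theta(\theta)$. For $s\in[0,1]$, let
$$Z(s)=\eta^s(1-\eta)^{1-s}+\eta^{1-s}(1-\eta)^s,\qquad q_s=\frac{W_1^sW_0^{1-s}}{Z(s)},\qquad G(s)=\frac{Z(s)}{s^s(1-s)^{1-s}}.$$
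Define
$$E(\rho)=1-Z\!\left(\tfrac1{1+\rho}\right)^{1+\rho},\qquad E_*=2-\max_sG(s),\qquad \Phi(R,L)=\inf_{\rho>0}\frac{\rho R+L}{\min\{E(\rho),E_*\}}.$$

**Lemma 1**

1. *$E$ is strictly increasing and concave, with $E(0)=0$ and $E'(0)=\theta\ell$. With $z=1-E(\rho)$ and $q=q_{1/(1+\rho)}$,*
$$\mathrm{KL}(zq\|zW_0)=E'(\rho),\qquad \mathrm{KL}(zq\|W_1)=E(\rho)-\rho E'(\rho).$$
2. *$E(1)=\theta^2$, and $E(\rho_*)=E_*$ for a unique $\rho_*\ge1$.*
3. *If $\eta\ge\eta_c:=1/(1+e^2)$, then $E_*=2-G(1/2)=2-4\sqrt{\eta(1-\eta)}$.*
4. *$\rho_*=O(1)$, and on $[0,\rho_*]$ we have $E'=\Theta(\theta^2)$, $E''=O(\theta^2)$ and $1-E=\Theta(1)$. As $\eta\to1/2$, we have $\rho_*\to1$, and $E(\rho)/(\theta^2\rho)\to2/(1+\rho)$ uniformly on bounded sets.*

**Proof:** (1) Every law $v$ on $\{0,1\}$ satisfies
$$\rho\,\mathrm{KL}(v\|W_0)+\mathrm{KL}(v\|W_1)=(1+\rho)\mathrm{KL}(v\|q)-\ln z.$$
So $-\ln z$ is a minimum of affine functions of $\rho$. It is therefore concave, with derivative $\mathrm{KL}(q\|W_0)>0$. This gives the properties of $E$ and the first identity. Taking $v=q$ gives the second.

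(2) We have $E(1)=1-4\eta(1-\eta)=\theta^2$. The function $G$ is symmetric about $1/2$. For $s\le1/2$, convexity of $\ln Z$ gives $Z(s)\le Z(1/2)^{2s}$, so the weighted AM–GM inequality gives $G(s)\le1+Z(1/2)^2$. Hence $E_*\ge E(1)$. Also $G(\eta)=1+e^{-\theta\ell}$ and $G'(\eta)>0$, so $E_*<1-e^{-\theta\ell}=\lim_{\rho\to\infty}E(\rho)$.

(3) We have $Z(\frac12+w)=Z(\frac12)\cosh(w\ell)$, and the binary entropy of $\frac12+w$ is at most $\ln2-2w^2$. Thus $G(\frac12+w)\le G(\frac12)e^{w^2(\ell^2/2-2)}$, and $\ell\le2$ when $\eta\ge\eta_c$.

(4) $Z(s)=1-2s(1-s)\theta^2+O(\theta^4)$ is analytic in $(s,\theta)$. So $E(\rho)/\theta^2$ extends smoothly to $\theta=0$, where it equals $2\rho/(1+\rho)$. By (3), $E_*/\theta^2\to1$, so $\rho_*$ extends continuously with value $1$. The bounds follow by compactness. ∎

Let $\kappa(\rho)=E(\rho)/E'(\rho)-\rho$, and call $\kappa_*=\kappa(\rho_*)$ the *critical ratio*. It tends to $1$ as $\eta\to1/2$. By Lemma 1, the infimum defining $\Phi$ may be restricted to $\rho\le\rho_*$, and on that range
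$$\frac1{\theta\ell}\le\frac\rho{E(\rho)}\le\frac1{\theta\ell}+O\!\left(\frac\rho{\theta^2}\right).\tag{1}$$
In particular $\Phi(R,0)=R/(\theta\ell)$, $\Phi(0,L)=L/E_*$, and $\Phi(R,L)=\Theta((R+L)/\theta^2)$.

## 3 The Sharp Lower Bound

In this section, we prove the following lower bounds. Put $E_1=2-G(1/2)$, and $E_j=2-\max_{0<i<j}G(i/j)$ for $j\ge2$. For each $\eta$ we have $E_j\ge E_*$ and $E_j\to E_*$.

**Theorem 1** *Each of the following holds up to an additive term $o(N/\theta^2)$.*

*(a) If $L\le\kappa_*R$, then $\varepsilon m^*\ge\Phi(R,L)$.*

*(b) For each fixed integer $1\le j<\max\{d,2\}$, we have $\varepsilon m^*\ge\frac{E_*}{E_j}\,\Phi((R-ju)_+,L)$.*

*(c) If $\eta\ge\eta_c$, then $\varepsilon m^*\ge(1-E_*)\,\Phi(R,L)$.*

**Proof:** The target will differ from a fixed function on a small random set. Each point of the set gets mass proportional to the information needed to locate it. With probability above $\delta$, the examples on the set are so misleading that it cannot be told from decoys produced by the noise. When $L$ is large, the remaining probability is spent on making a few known points uninformative.

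*Parameters.* Take $j=0$ for (a) and (c). Let $R_1=(R-ju)_+$ and $L_1=L$, but replace either by $0$ if it is at most $\gamma N$. By Equation 1, with $\rho=\rho_*$ or $\rho=\sqrt\gamma$, these replacements lower $\Phi$ by $O(\sqrt\gamma N/\theta^2)$. We may assume $R_1+L_1>0$.

If $L_1\le\kappa_*R_1$, choose $\rho\in[0,\rho_*]$ with $\kappa(\rho)R_1=L_1$, taking $\rho=0$ when $L_1=0$. Otherwise take $\rho=\rho_*$. Let $L_2=L_1-\kappa(\rho)R_1$, and let $z$ and $q$ be as in Lemma 1. The definition of $\Phi$ gives
$$\frac{R_1}{E'(\rho)}+\frac{L_2}{E_*}\ge\Phi(R_1,L_1).\tag{2}$$
Put $c=(1-3\gamma)/E'(\rho)$, $\alpha=cR_1$ and $\beta=(1-3\gamma)L_2/E_{\max\{j,1\}}$. We distinguish three cases.

- **I.** $L_2=0$. Put $\Lambda=\alpha$.
- **II.** $L_2>0$ and $j\ge1$. Put $\Lambda=\alpha+\beta$.
- **III.** $L_2>0$, $j=0$ and $R_1>0$. Put $\Lambda=z\alpha+\beta$. This occurs only in (c), where $z=1-E_*$ and $E_1=E_*$.

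The remaining possibility is $j=R_1=0$. Then the bound in (a) is $O(\gamma N/\theta^2)$, and (c) follows to that accuracy from (b) with $j=1$.

We show that $m=\lfloor(1-5\gamma)\Lambda/\varepsilon\rfloor$ examples do not suffice when $\varepsilon$ is small. Since $\gamma$ is arbitrary, Equation 2 then proves the theorem.

**Lemma 2** *There are $f_0\in\mathcal F$, disjoint sets of instances $\{x_0\}$, $J$, $U$, and a family $\mathcal A_\sigma$ of subsets of $U$ for each $\sigma\subseteq J$, such that:*

- *$|U|\le n$; $|J|=j$ in Case II, and $J=\emptyset$ otherwise;*
- *the sets of $\mathcal A_\sigma$ have a common size at most $r$, and $R_1-o(u)\le\ln|\mathcal A_\sigma|\le R_1$;*
- *for each $A\in\mathcal A_\sigma$, some $f\in\mathcal F$ differs from $f_0$, among these instances, exactly on $\sigma\cup A$.*

**Proof:** If $R_1=0$, take $U=\emptyset$ and $\mathcal A_\sigma=\{\emptyset\}$. For $j\ge2$, let $J\cup\{x_0\}$ be shattered. For $j=1$, use two functions that are neither equal nor complementary.

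If $R_1>0$, take points and a center $f_0$ attaining $\Gamma(n,r)$. This gives $e^R$ disagreement sets of size at most $r$, on at least $R>2r$ distinct points. Some point $x_0$ lies in at most half of the sets, and we discard the sets containing it.

In Case II, let $M=e^R/(3(n+1)^j)\ge1$. We claim that on some $j$-set $J$, every pattern is realized by at least $M$ of the sets. Otherwise, delete the sets realizing one rare pattern on each $j$-set. What remains shatters no $j$-set, so by Sauer's lemma there were at most $M\binom nj+\sum_{i<j}\binom ni<e^R/2$ sets, a contradiction.

Let $U$ consist of the other points. Group the sets by their pattern on $J$ and intersect them with $U$. In each group keep the most common size, and thin the group to at most $e^{R_1}$ sets. ∎

Flipping labels wherever $f_0=1$, we assume $f_0=0$.

*Levels and marks.* Order $U$, and reveal a uniformly random $A\in\mathcal A_\sigma$ in increasing order. If $x\in A$ has conditional probability $\pi$ when it is revealed, let $k(A,x)=\lfloor\ln(1/\pi)\rfloor$ if this number is at least $\sqrt u$, and let $k(A,x)=0$ otherwise. The probabilities multiply to $1/|\mathcal A_\sigma|$, and $r\sqrt u=o(u)$. Hence
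$$(1-o(1))R_1\le\sum_{x\in A}k(A,x)\le R_1.\tag{3}$$

A *mark* consists of an integer *level* and a pair of label counts. In the *background*, the points of $U$ have independent marks. The level $k$ takes each integer value in $[\sqrt u,R_1]$ with probability $u^{-2}$ and is otherwise $0$, and the counts are $\mathrm{Poi}(ckzW_0)$. To *plant* $A$ is to overwrite the mark of each $x\in A$ having $k=k(A,x)>0$ by the level $k$ and fresh counts $\mathrm{Poi}(ckzq)$.

**Lemma 3** *Planting a uniformly random $A\in\mathcal A_\sigma$ changes the law of the background by $o(1)$ in total variation.*

**Proof:** At a planted point of level $k$, the log-likelihood ratio of the counts against $\mathrm{Poi}(ckzW_0)$ has mean $(1-3\gamma)k$ and variance $O(k)$. Condition each such ratio to be at most $(1-2\gamma)k$. By Chebyshev's inequality, this costs $O(r/\sqrt u)$ in total variation. The mark then has density at most $2u^2e^{(1-2\gamma)k}\le e^{(1-\gamma)k}$ with respect to a background mark.

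The density of the whole configuration therefore has second moment, under the background, at most
$$\mathbb E\prod_{x\in A\cap A'}e^{(1-\gamma)k(A',x)},$$
where $A'$ is an independent copy of $A$. Fix $A$ and reveal $A'$ in order. A point that would have level $k>0$ is chosen with conditional probability at most $e^{-k}$. So each step contributes a factor of conditional mean at most $1+re^{-\gamma\sqrt u}$. The second moment is thus at most $(1+re^{-\gamma\sqrt u})^r=1+o(1)$, and Cauchy–Schwarz completes the proof. ∎

Planting is a Markov kernel, so Lemma 3 extends to any constant number of successive plantings.

*The learning problem.* We use a constant number of indices $\iota$, each with a pattern $\sigma_\iota\subseteq J$. Let $t=\lceil4+4/(z\gamma)\rceil$. Case I has $t$ indices and Case III has two. Case II has $t$ indices for each *allowed* pattern. For $j=1$, both patterns are allowed and $p=1/2$. For $j\ge2$, let $p=i/j$ attain $E_j$ and allow the patterns of size $i$.

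Define a law $P$ as follows. Choose a uniform index $\iota^*$ and a uniform $A^*\in\mathcal A_{\sigma_{\iota^*}}$. The target $f$ is $1$ exactly on $\sigma_{\iota^*}\cup A^*$. Points of $U\setminus A^*$ get background marks, and a point $x\in A^*$ gets level $k=k(A^*,x)$ and counts $\mathrm{Poi}(ckW_1)$. These counts form the *first batch*. A point of level $k$ has *first weight* $\mu_1=ck$ if it lies in $A^*$, and $\mu_1=ckz$ otherwise. Off $U$, $\mu_1=0$.

The *second weights* $\mu_2$ vanish except as follows.

- Always, $\mu_2(x_0)=(1+\gamma)m$.
- In Case II, a point $x\in J$ has weight $\beta/(jp)$ if $f(x)=1$, and $\beta/(j(1-p))$ otherwise.
- In Case III, a point of $U$ of level $k$ has weight $\beta k/R_1$.

The *second batch* has counts $\mathrm{Poi}(\mu_2(x)W_{f(x)})$ at each $x$.

Let $D$ be proportional to $\mu=\mu_1+\mu_2$. If the two batches hold at least $m$ examples in all, give the learner $m$ of them, chosen and ordered at random. Otherwise set $h=0$. Given $f$, $D$ and the total count, the chosen examples are independent draws from $P_{f,D}$. So a valid learner has $P(\mathit{Fail})\le\delta$, where $\mathit{Fail}$ is the event that there are at least $m$ examples and $\mathrm{err}(h)>\varepsilon$.

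*A symmetric law.* Define $Q'$ as follows. Draw a background and independent uniform sets $A_\iota\in\mathcal A_{\sigma_\iota}$. Condition on two events: all points of these sets have background level $0$, and no point $x$ with $k(A_\iota,x)>0$ lies in another of the sets. The excluded probability is $O(r/u+r^2e^{-\sqrt u})=o(1)$. Plant all the sets. Then choose $\iota^*$ uniformly and put $A^*=A_{\iota^*}$. The other sets are *decoys*.

The target, the weights and the second batch are defined as under $P$, with two exceptions.

- In Case II, every point of $J$ gets counts $\mathrm{Poi}(\nu)$, where $\nu=\nu_1^p\nu_0^{1-p}$, $\nu_1=\frac\beta{jp}W_1$ and $\nu_0=\frac\beta{j(1-p)}W_0$.
- In Case III, every $x\in A_1\cup A_2$ gets second-batch counts $\mathrm{Poi}(\mu_2(x)\sqrt{W_0W_1})$.

Under $Q'$, the index $\iota^*$ is independent of the sets, the marks and the second batch.

**Lemma 4** *$Q'(\mathit{Fail})\ge3/4-o(1)$ in Case I, and $Q'(\mathit{Fail})=\Omega(1)$ in all cases.*

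**Proof:** Condition on everything except $\iota^*$, so that $h$ is fixed. We first bound the weighted error $\sum_x\mu(x)|h(x)-f(x)|$ from below.

If $R_1>0$, let $s_\iota$ be the average of $h$ over $A_\iota$, weighted by level. By Equation 3, when $\iota^*=\iota$ the first weights contribute at least
$$(1-o(1))\,\alpha\Big(1-s_\iota+z\sum_{\iota'\ne\iota}s_{\iota'}\Big).$$
This is at least $(1-2\gamma)\alpha$ unless $s_\iota>\gamma$ and $z\sum_{\iota'\ne\iota}s_{\iota'}<1$. At most $1+1/(z\gamma)\le t/4$ indices are exceptional in this way. If $R_1=0$, then $\alpha=0$ and there are no exceptions.

In Case II, each point of $J$ lies in a fraction $p$ of the allowed patterns. The weighted error on $J$ therefore averages exactly $\beta$ over the patterns, and is at least $\beta$ for one of them.

In Case III, the weighted error for $\iota^*=1$ is at least $(1-o(1))[(\alpha+\beta)(1-s_1)+(z\alpha+\beta)s_2]$, and symmetrically for $\iota^*=2$. The two brackets sum to at least $2\Lambda$.

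Thus the weighted error is at least $(1-2\gamma)\Lambda$ with probability at least $\frac34$, $\frac34 2^{-j}$ and $\frac12$ in the three cases.

The expected sum of the background levels is $O(n)$, and a unit of level carries weight $O(\Lambda/u)$. The expected weight outside $x_0$ is therefore $O(\Lambda+n\Lambda/u)=o(m)$. With probability $1-o(1)$, the total weight is at most $(1+2\gamma)m$ and $x_0$ alone supplies $m$ examples. Finally, $(1-2\gamma)\Lambda>\varepsilon(1+2\gamma)m$. ∎

*Change of measure.* Define a third law $Q$. Generate $\iota^*$, $A^*$ and the marks as under $P$, but with counts $\mathrm{Poi}(ckzq)$ on $A^*$. By Lemma 3 applied to the decoys, the law of these variables is within $o(1)$ of their law under $Q'$. Now draw the decoys and the second batch from their conditional law under $Q'$. Then $Q$ and $Q'$ are within $o(1)$ in total variation. On configurations that are null under $Q'$, use arbitrary decoys and draw the second batch as under $P$.

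Extend $P$ by drawing decoys from the same conditional law, which does not affect the learner. Then $dQ/dP$ is a product of Poisson likelihood ratios: those of the first batch on $A^*$, and those of the modified second-batch counts.

By Lemma 1 and Equation 3, the first-batch divergences sum to at most
$$cR_1(E(\rho)-\rho E'(\rho))=(1-3\gamma)(L_1-L_2).$$
In Case II, the second-batch divergences sum, for every allowed pattern, to
$$j\big[p\,\mathrm{KL}(\nu\|\nu_1)+(1-p)\mathrm{KL}(\nu\|\nu_0)\big]=\beta(2-G(p))=(1-3\gamma)L_2.$$
For $j=1$ this uses that the two divergences are equal. In Case III, they sum to at most $2\beta(1-Z(1/2))=(1-3\gamma)L_2$.

If $L_1>0$, then $L>\gamma N\to\infty$. Chebyshev's inequality, applied to each batch, gives $dQ/dP\le e^{(1-\gamma)L}$ with $Q$-probability $1-o(1)$. By Lemma 4,
$$P(\mathit{Fail})=\Omega(e^{-(1-\gamma)L})>\delta.$$
If $L_1=0$, we are in Case I with $\rho=0$. Then $Q=P$, and $P(\mathit{Fail})\ge3/4-o(1)>\delta$. Either way the learner is not valid. □

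## 4 Optimality of the Sharp Lower Bound

In this section, we show that $\Phi$ is also an upper bound, for every class and every confidence.

**Theorem 2** $\ \varepsilon m^*\le\Phi(R,L)+o(N/\theta^2)$.

**Proof:** Let $\rho$ minimize $(\rho R+L)/E(\rho)$ over $[\gamma,\rho_*]$. Put $\lambda=E(\rho)\le E_*$ and
$$m=\left\lceil\frac{\rho R+L+\gamma^2N}{\lambda\varepsilon}\right\rceil.$$
By Equation 1, $\varepsilon m\le\Phi(R,L)+O(\gamma N/\theta^2)$. It is enough to show that $m$ examples suffice for small $\varepsilon$. Note that $\varepsilon\theta^2m=\Theta(N)$.

We first replace the confidence requirement by an adversary who may distort the sample $S=((X_t,Y_t))_{t\le m}$. A joint law $Q$ of $(f,D,S)$ is *admissible* if $(f,D)$ takes finitely many values, $S$ is exchangeable given $(f,D)$, and
$$\mathbb E\,\mathrm{KL}(Q_{S|f,D}\|P_{f,D}^m)\le L.$$
A *trace rule* is a learner whose value $h(x)$ depends only on $\mathrm{tr}(X_1,\dots,X_m,x)$ and $Y_1,\dots,Y_m$.

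**Lemma 5** *If for each admissible $Q$ some trace rule has $\mathbb E_Q\,\mathrm{err}(h)\le\varepsilon$, then $m^*\le m$.*

**Proof:** The trace rules form a finite-dimensional cube, the admissible laws form a convex set, and the expected error is affine in each. By the minimax theorem, a single rule works for all admissible $Q$. By exchangeability, so does its average over the orderings of the sample. Suppose that this symmetric rule fails with probability above $\delta$ for some $(f,D)$. Then $P_{f,D}^m$ conditioned on failure is admissible, and it has expected error above $\varepsilon$. This is a contradiction. ∎

Fix an admissible $Q$. Expectations below are under $Q$, and all estimates are uniform in $Q$. We predict from the posterior under $Q$. Errors made with confidence will be paid for by the entropy $R$ and the distortion $L$ together. Errors made without confidence will be paid for by the distortion alone, because little can be learned on the small region where they occur.

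*Notation.* Let
$$\tau=r^{1/3},\qquad n_0=\lceil\tau n\rceil,\qquad t_1=\lceil m/\tau\rceil,\qquad e_0=d/n_0.$$
For small $\varepsilon$ we have $\tau>2$ and $t_1\ge2n_0$. Also $\theta^2me_0=O(N/\tau)$, and every fixed power of $\tau$ is $o(u)$.

Let $B_t=f(X_t)$ and $T=(B_1,\dots,B_{n_0})$. For $t>n_0$, define
$$\mathcal G_t=\sigma\big(\mathrm{tr}(X_1,\dots,X_t),\,Y_{n_0+1},\dots,Y_{t-1}\big),\qquad \mathcal H_t=\sigma(f,D,S_{<t},X_t).$$
For $i$ in the *pool* $\{1,\dots,n_0,t\}$, let $p_t^i=Q(B_i=1\mid\mathcal G_t)$, and let $M_t^i$ indicate that $1/\tau\le p_t^i\le1-1/\tau$. Write $p_t=p_t^t$ and $M_t=M_t^t$.

Permuting the pool preserves both $Q$ and $\mathcal G_t$. So $V_t=\mathbb E\,p_t^i(1-p_t^i)$ does not depend on $i$. For $i\le n_0$, the sequence $p_t^i$ is a martingale. Hence $p_t^i(1-p_t^i)$ is a supermartingale, and $V_t$ is nonincreasing.

*Three tools.* First, let $K_t=\mathbb E\,\mathrm{KL}(Q_{X_t,Y_t|f,D,S_{<t}}\|P_{f,D})$, so that $\sum_tK_t\le L$ by the chain rule. Write
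$$\mathbb E[Y_t\mid\mathcal H_t]=\eta+\theta B_t+\xi_t.$$
The chain rule and Pinsker's inequality give $\mathbb E\xi_t^2\le K_t$. Suppose that $\Delta_t$ is $\mathcal H_t$-measurable, with $|\Delta_t|\le2$ and $\mathbb E|\Delta_t|\le2e_0$. Then Cauchy–Schwarz gives
$$\theta\sum_t\big|\mathbb E\,\Delta_t(Y_t-\tfrac12)\big|\le\theta^2me_0+2\sqrt{\theta^2me_0L}=o(N).\tag{4}$$

Second, suppose that a bit $\chi$ is determined by $\mathcal G_t$ and a variable $T'$, and let $\bar\chi=\mathbb E[\chi\mid\mathcal G_t]$. Pinsker's inequality and Cauchy–Schwarz give
$$|\mathbb E(\chi-\bar\chi)Y_t|\le\sqrt{\mathbb E(\chi-\bar\chi)^2\cdot I(T';Y_t\mid\mathcal G_t)}.\tag{5}$$

Third, we use the one-inclusion theorem of Haussler, Littlestone and Warmuth [11]. It states that for any set of binary vectors of VC dimension at most $d$, one can guess each coordinate from the others so that, on every vector of the set, at most $d$ guesses are wrong.

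Given $\mathcal G_t$, the pool vectors $(B_i)$ and $(M_t^iB_i)$ each lie in a known set of this kind. By symmetry, the least possible probability of a wrong guess is the same for every coordinate, so it is at most $e_0$. We obtain two guesses, each wrong with probability at most $e_0$:

- a guess $\hat B_t$ of $B_t$, determined by $\mathcal G_t$ and $T$;
- a guess $\tilde B_t\le M_t$ of $M_tB_t$, determined by $\mathcal G_t$ and $(M_t^iB_i)_{i\le n_0}$.

These guesses appear only in the analysis. Let $I_t=I(T;Y_t\mid\mathcal G_t)$.

**Lemma 6** *We have $\theta^2\sum_{t>n_0}V_t=O(N)$, $\ n_0V_{t_1}=O(\tau^2)$, and $\sum_{t\ge t_1}I_t\le R+o(N)$.*

**Proof:** Since $\mathcal G_{t+1}$ contains $\mathcal G_t$ and determines $Y_t$, we have $\sum_{t\ge t'}I_t\le H(T\mid\mathcal G_{t'})$ for each $t'>n_0$. By Sauer's lemma this is at most $d\ln(n_0+1)=O(u)$.

Let $\hat p_t=\mathbb E[\hat B_t\mid\mathcal G_t]$ and $\hat V_t=\mathbb E(\hat B_t-\hat p_t)^2$. Conditioning on $\mathcal H_t$ and using Equation 5, we get
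$$\theta\hat V_t-\theta e_0-\sqrt{\hat V_tK_t}\le\mathbb E(\hat B_t-\hat p_t)Y_t\le\sqrt{\hat V_tI_t}.$$
Also $V_t\le\mathbb E(B_t-\hat p_t)^2\le\hat V_t+e_0$. Thus $\theta^2V_t=O(I_t+K_t+\theta^2e_0)$, and summing gives the first claim. Since $V_t$ is nonincreasing, $V_{t_1}=O(N/(\theta^2t_1))=O(\tau\varepsilon)$, which gives the second.

Rounding $(p_{t_1}^i)_{i\le n_0}$ gives a vector at expected Hamming distance at most $2n_0V_{t_1}$ from $T$. The nearest vector of the trace is at most twice as far from $T$. By Markov's inequality, its distance from $T$ exceeds $r=\tau^3$ with probability $O(1/\tau)$. Therefore
$$H(T\mid\mathcal G_{t_1})\le\ln2+\ln\Gamma(n_0,r)+O(u/\tau).$$
A random $n$-subset of $n_0$ coordinates contains a given set of at most $r$ coordinates with probability at least $((n-r)/n_0)^r$. The disagreement sets it contains remain distinct. Hence $\ln\Gamma(n_0,r)\le R+O(r\ln\tau)=R+o(u)$. ∎

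**Lemma 7** $\ \theta\sum_{t\ge t_1}|\mathbb E\,M_t(B_t-p_t)Y_t|=o(N)$.

**Proof:** Call $i\le n_0$ *exposed at time $t$* if $M_{t'}^i=1$ for some $t'\in[t_1,t]$. By the maximal inequality for nonnegative supermartingales, $i$ is ever exposed with probability at most $2\tau V_{t_1}$. So the expected number of indices ever exposed is $O(\tau^3)$.

Let $T_t$ list the labels $B_i$ exposed at time $t$, and put $I_t'=I(T_t;Y_t\mid\mathcal G_t)$. The exposed set is $\mathcal G_t$-measurable, so
$$H(T_{t+1}\mid\mathcal G_{t+1})\le H(T_t\mid\mathcal G_t)-I_t'+\mathbb E[\text{number newly exposed at time }t+1].$$
Likewise, $H(T_{t_1}\mid\mathcal G_{t_1})$ is at most the expected number exposed at time $t_1$. It follows that $\sum_{t\ge t_1}I_t'=O(\tau^3)$.

Let $\tilde p_t=\mathbb E[\tilde B_t\mid\mathcal G_t]$. The difference $\Delta_t=M_t(B_t-p_t)-(\tilde B_t-\tilde p_t)$ has mean zero and satisfies the hypotheses of Equation 4. Moreover, $\mathbb E(\tilde B_t-\tilde p_t)^2\le\mathbb EM_t\le2\tau V_t$. By Equation 5 with $T'=T_t$, the sum in the lemma is at most
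$$o(N)+\Big(2\tau\theta^2\sum_tV_t\Big)^{1/2}\Big(\sum_tI_t'\Big)^{1/2}=o(N)+O(\tau^2\sqrt N)=o(N).\qquad∎$$

We turn to confident errors. Let $\bar B_t$ be $p_t$ rounded to a bit, and let $C_t=(1-M_t)\mathbf 1[B_t\ne\bar B_t]$. With $s=1/(1+\rho)$, put
$$g(y)=\ln\frac{q_s(y)}{W_0(y)}=s\ell(2y-1)-\ln Z(s),\qquad g_t=g(Y_t\oplus\bar B_t).$$
Direct calculation gives
$$\sum_yW_0(y)e^{g(y)}=1,\qquad\sum_yW_1(y)e^{-\rho g(y)}=Z(s)^{1+\rho}=1-\lambda.\tag{6}$$

**Lemma 8** $\ \sum_{t\ge t_1}\mathbb E\,C_tg_t\le R+o(N)$.

**Proof:** Define $\hat C_t$ like $C_t$, with $\hat B_t$ in place of $B_t$. Since $\ell=O(\theta)$ and $\ln Z(s)=O(\theta^2)$, Equation 4 shows that replacing $C_t$ by $\hat C_t$ changes the sum by $o(N)$.

Let $c_t$ and $\hat c_t$ be the means of $C_t$ and $\hat C_t$ given $\mathcal G_t$. We use the entropy inequality
$$\mathbb E_\pi\phi\le\mathrm{KL}(\pi\|\pi')+\ln\mathbb E_{\pi'}e^\phi.\tag{7}$$
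Given $\mathcal G_t$, apply it to the joint law of $(\hat C_t,Y_t)$ and the product of its marginals. Since $\ln(1+x)\le x$, we get
$$\mathbb E\,\hat C_tg_t\le I_t+\mathbb E\,\hat c_t(e^{g_t}-1).$$

If $M_t=1$, then $\hat c_t=0$. If $M_t=0$, the law of $Y_t\oplus\bar B_t$ given $\mathcal H_t$ is within $\theta C_t+|\xi_t|$ of $W_0$. The two values of $e^g$ differ by $O(\theta)$. By Equation 6, the last term is therefore
$$O\Big(\theta^2\,\mathbb E\,\hat c_tc_t+\theta\sqrt{K_t\,\mathbb E\,\hat c_t^2}\Big).$$
Now $c_t^2\le\frac2\tau p_t(1-p_t)$ and $\mathbb E|\hat c_t-c_t|\le e_0$. So both $\mathbb E\,\hat c_tc_t$ and $\mathbb E\,\hat c_t^2$ are at most $2V_t/\tau+2e_0$. By Lemma 6 and Cauchy–Schwarz, these error terms sum to $O(N/\sqrt\tau)$. The bound on $\sum I_t$ in Lemma 6 completes the proof. ∎

The next lemma tells us how to predict when the posterior is not confident.

**Lemma 9** *For each $p\in[0,1]$ there is $h\in[0,1]$ with $(1-\lambda h)^{1-p}(1-\lambda(1-h))^p\ge Z(p)$.*

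**Proof:** By symmetry, assume $p\le1/2$. Let $p_0=(1-\lambda)/(2-\lambda)$. If $p\ge p_0$, define $h\in[0,1/2]$ by $1-\lambda h=(2-\lambda)(1-p)$. The left side is then $(2-\lambda)p^p(1-p)^{1-p}$, and $2-\lambda\ge2-E_*\ge G(p)$.

If $p<p_0$, take $h=0$. The inequality $(1-\lambda)^p\ge Z(p)$ holds at $0$ and at $p_0$, so it holds between them because $\ln Z$ is convex. ∎

*The hypotheses.* The posterior $p_t$ is a function of $\mathrm{tr}(X_1,\dots,X_t)$ and the earlier labels. Extend it arbitrarily to configurations of probability zero. Substituting $x$ for $X_t$ defines a value $p$ at every instance $x$. We define a trace rule $h_t$ and a score $\phi_t(x,b,y)$ as follows.

- If $p\notin[1/\tau,1-1/\tau]$, let $h_t(x)$ be $p$ rounded to a bit, and let $\phi_t=-\rho\,\mathbf 1[b\ne h_t(x)]\,g(y\oplus h_t(x))$.
- Otherwise, take $h_t(x)$ from Lemma 9, and let $\phi_t=\ln\big[(1-\lambda|h_t(x)-b|)\,q_p(y)/W_b(y)\big]$.

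In both cases $\sum_yW_b(y)e^{\phi_t}=1-\lambda|h_t(x)-b|$, using Equation 6 in the first. Given $(f,D,S_{<t})$, apply Equation 7 to the law of $(X_t,Y_t)$ and to $P_{f,D}$. This gives
$$\lambda\,\mathbb E\,\mathrm{err}(h_t)\le K_t-\mathbb E\,\phi_t(X_t,B_t,Y_t).\tag{8}$$

In the second case, suppress $x$ and write
$$\phi_t(b,y)=\big[(1-p)\phi_t(0,y)+p\,\phi_t(1,y)\big]+(b-p)\big[\phi_t(1,y)-\phi_t(0,y)\big].$$
The first bracket is nonnegative by Lemma 9. The second is $-2\ell y$ plus a function of $p$, and $\mathbb E[B_t-p_t\mid\mathcal G_t]=0$. Consequently,
$$-\mathbb E\,\phi_t(X_t,B_t,Y_t)\le\rho\,\mathbb E\,C_tg_t+2\ell\,\mathbb E\,M_t(B_t-p_t)Y_t.$$
Summing Equation 8 and applying Lemmas 7 and 8, we obtain
$$\lambda\sum_{t=t_1}^m\mathbb E\,\mathrm{err}(h_t)\le L+\rho R+o(N).$$
The sum has at least $(1-1/\tau)m$ terms, and $\lambda\varepsilon m\ge L+\rho R+\gamma^2N$. So for small $\varepsilon$, some $h_t$ has expected error at most $\varepsilon$. Lemma 5 completes the proof. □

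### 4.1 The Combined Bound

Theorems 1 and 2 together give the following.

**Theorem 3** *For every class $\mathcal F$ as in Section 2:*

1. *If $L\le\kappa_*R$, then $\varepsilon m^*=\Phi(R,L)+o(N/\theta^2)$. In particular, if the star number is infinite and $L=o(u)$, then*
$$m^*=(1+o(1))\,\frac R{\varepsilon(1-2\eta)\ln\frac{1-\eta}\eta}.$$
2. *If $\eta\ge\eta_c$ and $L/u\to\infty$, then*
$$m^*=(1+o(1))\,\frac L{\varepsilon\,(2-4\sqrt{\eta(1-\eta)})}.$$
3. *If $\eta\ge29/60$, then for all $\delta$ the quantity $\varepsilon m^*$ lies between $0.9988\,\Phi(R,L)$ and $\Phi(R,L)$, up to $o(N/\theta^2)$. If $\eta\to1/2$ as $\varepsilon\to0$, at any speed, then*
$$\varepsilon(1-2\eta)^2m^*=o(N)+\begin{cases}\frac12(\sqrt R+\sqrt L)^2,&L\le R,\\ R+L,&L\ge R.\end{cases}$$

**Proof:** Part 1 uses Theorem 1(a) and Equation 1. Part 2 uses Theorem 1(b) with $j=1$. Part 3 uses Theorem 1(c) and the bound $E_*<0.0012$ for $\theta\le1/30$. For its limit, $E_*\to0$, and Lemma 1 gives
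$$\theta^2\Phi(R,L)=(1+o(1))\inf_{0<\rho\le1}\tfrac12(R+L+\rho R+L/\rho).$$
The infimum is at $\rho=\min\{1,\sqrt{L/R}\}$. □

When the star number is infinite, $\Phi(R,L)=\Theta(N/\theta^2)$, so every error term above is a relative error $o(1)$. Our last theorem evaluates $R$ for two such families.

**Theorem 4** *Let $k\ge1$. Let $\mathcal F$ be the class of sets of at most $k$ integers, or the class of halfspaces in $\mathbb R^{2k}$ or $\mathbb R^{2k+1}$. Then $R=(k+o(1))\ln(1/\varepsilon)$. For each fixed $\eta\in(0,1/2)$ there are numbers $\zeta_k\to0$ such that, uniformly in $\delta\le1/2$,*
$$1-\zeta_k-o(1)\le\frac{\varepsilon m^*}{\Phi(k\ln(1/\varepsilon),\,L)}\le1+o(1).$$

**Proof:** For sets of integers, $\binom nk\le\Gamma(n,r)\le(n+1)^k$ once $r\ge k$. For halfspaces the same lower bound holds, since any $k$ of $n$ points on the moment curve can be cut off from the rest.

For the upper bound in $\mathbb R^v$, perturb the central halfspace so that no point lies on its boundary. Multiply each vector $(x_i,1)$ by a nonzero scalar so that its inner product with the central weight vector is $-1$. The resulting points lie in a copy of $\mathbb R^v$, where the disagreement sets are sets of size at most $r$ cut off by halfspaces. Clarkson and Shor [4] showed that there are $O(n^{\lfloor v/2\rfloor}r^{\lceil v/2\rceil})$ such sets. This gives the value of $R$.

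Now apply Theorem 2, and Theorem 1(b) with $j=\lfloor\sqrt k\rfloor$. Since $\Phi((k-j)u,L)\ge(1-j/k)\Phi(ku,L)$, we may take $\zeta_k=1-(1-j/k)E_*/E_j$. □

Every class of VC dimension $k$ has $R\le k\ln(n+1)$, so Theorem 4 also gives the worst case over classes of large VC dimension. Finally, the threshold $\eta_c$ in Theorem 3 is necessary. For $\eta<\eta_c$ we have $(\ln G)''(1/2)=\ell^2-4>0$, so $E_*<E_1$. By Theorem 1(b), classes of large VC dimension then need strictly more examples than the two-target formula in part 2.
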